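# The Optimal Anytime Constraint Violation in Online Nonstochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely an online controller can obey a static constraint in every round while competing with the best linear policy that is feasible in hindsight. For this problem, Liu, Yang and Ying stated anytime violations of $O(1/\log T)$, $\tilde O(T^{-1/3})$ and zero. We show that none of these is attainable under their assumptions, and we find the correct rate. Suppose the disturbances have a density bounded below on a convex body in $\mathbb R^n$, $n\ge3$, and the benchmark policies contract at rate $1-\rho$. Then the minimax anytime violation is

$$\Theta\left(\sqrt{\log T}\,\exp\Big(-\sqrt{\tfrac2n\,\log\tfrac1{1-\rho}\,\log T}\Big)\right).$$

Our algorithm attains this rate with $O(\sqrt T)$ regret. Improving it by a large enough constant factor forces linear regret, even on a fully known linear-quadratic problem with uniform noise and two affine constraints. With a small constant Slater margin, the optimal regret at zero violation is $Te^{-\Theta(\sqrt{\log T})}$.

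## 1 Introduction

Online nonstochastic control asks a controller to match the best linear policy in hindsight under changing costs and disturbances [2]. Physical systems also have state and actuator limits, which apply in every round. A guarantee for such a system must say which linear policies count as feasible.

One choice is *robust feasibility*: the policy obeys the limits for all disturbance sequences. Against this benchmark, zero violation and $\tilde O(\sqrt T)$ regret are possible given a safety margin [3, 4]. Liu, Yang and Ying [1] use the stronger benchmark of *hindsight feasibility*: the policy need only obey the limits for the disturbances that occurred. They state that their COCA algorithms achieve sublinear regret with anytime violation $O(1/\log T)$ or $\tilde O(T^{-1/3})$, and that a projection step makes the violation zero.

The two benchmarks are far apart. A stable loop may need about $\log(1/\varepsilon)$ consecutive near-extreme disturbances to come within $\varepsilon$ of its worst case. For continuous noise, such a run has probability $\exp(-\Theta(\log^2(1/\varepsilon)))$. A policy can therefore be unsafe by $e^{-\Theta(\sqrt{\log T})}$ and go undetected for $T$ rounds.

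This alone gives no lower bound, because a nonlinear controller might copy that policy and brake on the rare approaches to the boundary. We construct a system in which it cannot. The disturbances that push the state to the boundary also saturate the actuator, so braking must begin while the state is still ordinary.

Write $r=1-\rho$, $\lambda=\log(1/r)$ and

$$v_T=\sqrt{\log T}\,\exp\big(-\sqrt{2\lambda\log T/n}\big).$$

This is smaller than every power of $1/\log T$ and larger than every power of $1/T$. Our contributions are as follows (see Table 1).

- **A lower bound for every symmetric product noise.** For uniform noise, violation below $cv_T$ with probability $1-1/T$ forces linear regret. A slightly weaker bound holds at constant failure probability.
- **Lower bounds under all assumptions of [1].** With Slater's condition and uniform noise, polynomially small violation still costs $T^{1-o(1)}$ regret. For general i.i.d. noise, constant violation is unavoidable.
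- **A matching algorithm.** Hindsight-Feasible Control (HFC) attains $O(v_T)$ anytime violation, $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ hard violation of adversarial constraints. One version attains the rate in the second half of the horizon without knowing the noise law or its support.

| Disturbances | Violation forced by regret $T^{1-\Omega(1)}$ | Violation of HFC |
|---|---|---|
| Bounded i.i.d., with Slater's condition | $\Omega(1)$ | $O(1)$ |
| Uniform on $[-1,1]^n$ | $\Omega(v_T)$ | $O(v_T)$ |
| Uniform, with Slater margin $\delta(\gamma)$ | $v_T^{1+\gamma+o(1)}$ | $O(v_T)$ |
| Uniform on $\{-1,1\}^n$ | $\Omega(T^{-\nu})$ | $\tilde O(T^{-\min\{\nu,1/2\}})$ |

*Table 1: Anytime violation at confidence $1-1/T$. Here $\nu=\lambda/(n\log2)$, and $\gamma>0$ is arbitrarily small.*

### 1.1 Related work

**Online control with constraints:** The closest work is [1]. Its reduction hands the function $\tilde l(\mathbf M)=l(\tilde x_t,\tilde u_t)$ to an online solver as a fixed constraint. That function depends on the recent disturbances, so penalizing it in round $t$ does not control it in round $t+1$. Our lower bounds show that no other algorithm can repair this step. They do not concern the optimization results of [1] in which the constraint is fixed by assumption.

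Our upper bound uses the slow updates and buffer zones of [3, 4]. Saligrama [8] proves linear regret for safe controllers that must commit before they can identify an unknown model. In our lower bounds, the model and the noise law are known.

**Online learning with constraints:** Sinha and Vaze [5] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ hard violation with an exponential penalty. Abdullah et al. [6, 7] treat constraints with memory, and [7] reaches these rates up to memory factors. Our solver is that of [5] with normalized steps, and we claim no novelty for the cumulative rates.

**Scenario optimization and small deviations:** The worst-case violation of sampled convex programs is bounded through small-ball probabilities in [9, 10]. Lemma 8 is an argument of this type for disturbance histories. Small-ball estimates for geometrically weighted sums are classical (see [11]), and we prove the form we need. We parametrize policies by their closed-loop responses [12], with a weighted norm in the spirit of [13].

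## 2 Online Nonstochastic Control with Hindsight Feasibility

We use the model of [1]. The known system is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\quad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m.$$

In round $t$, the controller sees $x_t$ and chooses $u_t$. It then learns a cost $c_t$ and an adversarial constraint $d_t$. The static constraint $l$ is known. Write $z_t=(x_t,u_t)$, and let $z_t^K$ be the pair produced by the policy $u=-Kx$ under the same disturbances.

**Benchmark:** Fix $\kappa\ge1$ and $\rho\in(0,1)$. Let $\mathcal K$ be the set of $(\kappa,\rho)$-strongly stable gains. These satisfy $A-BK=\Xi\tilde A\Xi^{-1}$ with $\|\tilde A\|\le r$ and $\|\Xi\|,\|\Xi^{-1}\|,\|K\|\le\kappa$. We assume that the hindsight-feasible set

$$\mathcal K_T=\{K\in\mathcal K:\ d_t(z_t^K)\le0,\ l(z_t^K)\le0\ \text{ for all }t\in[T]\}$$

is always nonempty.

**Regret:**

$$\mathcal R(T)=\sum_{t=1}^Tc_t(z_t)-\inf_{K\in\mathcal K_T}\sum_{t=1}^Tc_t(z_t^K).$$

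**Constraint violation:**

$$\mathcal V_d^{soft}(T)=\sum_{t=1}^Td_t(z_t),\qquad \mathcal V_d^{hard}(T)=\sum_{t=1}^Td_t^+(z_t),\qquad \mathcal V_l(t)=l(z_t).$$

Logarithms are natural, and implied constants never depend on $T$.

### 2.1 Preliminary on Extreme Disturbances

**Assumption 1.** The disturbances lie in a compact convex subset $\mathcal W$ of the ball of radius $W$. The functions $c_t,d_t,l$ are convex, and are $C_0R$-Lipschitz on the ball of radius $R$ for every $R\ge1$.

**Definition 1 (Robust feasibility).** A gain $K_0\in\mathcal K$ is *robustly feasible with margin* $\delta\ge0$ if $l(z_t^{K_0})\le-\delta$ for all $t\ge1$ and all disturbance sequences in $\mathcal W$. We omit the margin when it is zero.

Let $\Gamma(b,w)=\max_{v\in\mathcal W}\langle b,v-w\rangle$. This measures how far $w$ is from being extreme in direction $b$.

**Assumption 2.** There is a bounded random variable $\xi\ge0$ such that, for all $t$, $s\ge0$ and $\|b\|\le1$,

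$$\mathbb P\big(\Gamma(b,w_t)\le s\mid w_1,\dots,w_{t-1}\big)\ge\mathbb P(\xi\le s).$$

We use two i.i.d. examples.

- *Density bounded below.* Suppose $w_t$ has density at least $c_0/\mathrm{vol}(\mathcal W)$ on a convex body $\mathcal W$. Shrinking $\mathcal W$ toward a maximizer of $\langle b,\cdot\rangle$ shows that we may take $\xi\le 2W$ with $\mathbb P(\xi\le s)=c_0(s/2W)^n$ for $s<2W$.
- *Product noise.* Suppose the coordinates of $w_t$ are independent copies of a symmetric variable $\omega\in[-1,1]$ whose support contains $1$. With $\mathcal W=[-1,1]^n$, we have $\Gamma(b,w)=\sum_i|b_i|(1-\mathrm{sgn}(b_i)w^{(i)})$. For product noise we always take $\xi=n-\mathbf 1^\top w_1$.

For independent copies $\xi_j$ of $\xi$, define

$$S_k=\sum_{j=0}^{k-1}r^j\xi_j,\qquad S=\sum_{j\ge0}r^j\xi_j,\qquad \psi(s)=\mathbb P(S\le s),\qquad q(p)=\inf\{s:\psi(s)\ge p\}.$$

Our upper and lower bounds are both quantiles of $S$ at levels near $1/T$. Put $J_T=\sqrt{2\log T/(n\lambda)}$, so that $v_T=\Theta(J_Tr^{J_T})$.

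**Lemma 1.**

(i) Suppose $\mathbb P(\xi\le s)=\Theta(s^n)$ as $s\to0$. Then, for integers $J\to\infty$,

$$-\log\psi(Jr^J)=n\lambda J^2/2+O(J).\tag{1}$$

Moreover, $q(p)=\Theta(v_T)$ whenever $\log(1/p)=\log T+O(\log\log T)$. If $s=\Theta(v_T)$, then $\psi(s)\ge T^{-1}e^{-O(\sqrt{\log T})}$.

(ii) For uniform noise on $\{-1,1\}^n$, we have $\psi(s)=\Theta(s^{1/\nu})$ and $q(p)=\Theta(p^\nu)$ as $s,p\to0$.

## 3 Lower Bounds on Anytime Violation

An *LQ instance* has:

- one input and i.i.d. zero-mean disturbances;
- a fixed positive definite quadratic cost, and $d_t\equiv-1$;
- a constraint $l$ that is the maximum of at most two affine functions;
- a robustly feasible gain.

The controller may be nonlinear and randomized, and it knows the whole instance. We charge it only for violations in the second half of the horizon:

$$\mathcal V^*=\max_{T/2\le t\le T}\mathcal V_l(t).$$

In Theorems 1–3, $n\ge3$ and $\rho\in(0,1)$ are arbitrary, and $\kappa\ge\kappa_0(n,\rho)$. The dynamics, cost and noise law do not depend on $T$. The horizon enters through one parameter of $l$.

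### 3.1 Lower Bounds without Slater's Condition

**Theorem 1.** Fix any product noise, and let $a=q(1/(8T))$. There is $c>0$ such that, for large $T$, some LQ instance has the following property. Every controller with

$$\mathbb P(\mathcal V^*>a/8)\le\frac{c\,T\psi(a/8)}{\log T}$$

has $\mathcal R(T)\ge cT$ with probability at least $1/2$.

**Remark 1.** For uniform noise on the cube, Lemma 1 gives $a=\Theta(v_T)$, and the permitted failure probability is $e^{-O(\sqrt{\log T})}\gg1/T$. For random signs, $a=\Theta(T^{-\nu})$ and the permitted failure probability is $\Theta(1/\log T)$. The uniform case contradicts the $\tilde O(T^{-1/3})$ bound in Theorem 2 of [1].

The obstruction persists when the controller may fail with constant probability.

**Theorem 2.** Take the instance of Theorem 1 with uniform noise on $[-1,1]^n$. There is $R_T=T^{1-o(1)}$ such that, for large $T$, every controller satisfies

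$$\mathbb P\big(\mathcal V^*>a/\log T\big)+\mathbb P\big(\mathcal R(T)\ge R_T\big)\ge\frac1{25}.$$

### 3.2 Lower Bounds with Slater's Condition

**Theorem 3.** Let the noise be uniform on $[-1,1]^n$. Fix $\gamma\in(0,1/20]$ and put

$$v=\exp\big(-(1+\gamma)\sqrt{2\lambda\log T/n}\big).$$

For large $T$, there is an LQ instance with a robustly feasible gain of margin $\delta(\gamma,\rho)>0$ on which the following holds. Every controller with $\mathbb P(\mathcal V^*>v)\le1/T$ has $\mathcal R(T)=\Omega(Tv^3)$ with probability $1-o(1)$.

Without a condition such as Assumption 2, even vanishing violation is impossible.

**Theorem 4.** Let $\rho\le2/3$. There is $c>0$ such that, for large $T$, some scalar LQ instance has $|w_t|\le3$, $\mathbb Ew_t^2\ge1$, a robustly feasible gain of margin $1/30$, and the following property. Every controller with $\mathbb P(\mathcal V^*>1/30)\le c$ has $\mathcal R(T)\ge cT$ with probability at least $1/2$. Here only the noise law depends on $T$.

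**Remark 2.** Theorems 3 and 4 meet Assumptions 1–3 of [1], with constants independent of $T$, after two routine changes.

- Scaling the cube and the system by $\sqrt3$ gives identity covariance.
- For differentiability, replace $l=\max\{l_1,l_2\}$ by $k^{-1}\log(\frac12e^{kl_1}+\frac12e^{kl_2})$, which lies in $[l-k^{-1}\log2,\ l]$. Feasible policies remain feasible, and the strict inequalities in Appendix B persist for large $k$. This also applies to Theorems 1 and 2.

Thus Theorem 3 contradicts the zero-violation claim in Remark 1 of [1]. Theorem 4 contradicts the $O(1/\log T)$ bounds in Theorems 1 and 3 of [1].

### 3.3 A Roadmap to Prove Theorems 1–4

**Regret:** We choose a cost whose unconstrained optimal gain $K_1$ is usually feasible in hindsight. Regret then dominates the squared distance from the trajectory of $K_1$ (Lemma 2).

**Violation:** Suppose the controller acts like $K_1$ in a suitable round. A subsequent run of extreme disturbances then forces a violation, whatever the controller does during the run (Lemma 5). In Theorem 4, one large disturbance replaces the run.

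**Counting:** The controller cannot predict when a run begins. It must therefore depart from $K_1$ in most suitable rounds (Lemma 3). Theorem 2 uses a sharper first-passage argument for this step.

## 4 A Matching Algorithm via Constrained Online Convex Optimization

A *response* is a sequence $\mathbf M=(M^{[i]})_{i\in[T]}$, where $M^{[i]}$ stacks a state block $X^{[i]}\in\mathbb R^{n\times n}$ and an input block $U^{[i]}\in\mathbb R^{m\times n}$. With $\bar\kappa=2\kappa^3$, define the convex set

$$\mathcal M=\big\{\mathbf M:\ X^{[1]}=I,\ \ X^{[i+1]}=AX^{[i]}+BU^{[i]},\ \ \|M^{[i]}\|\le\bar\kappa r^{i-1}\big\}.$$

Gradients and projections use the norm $\|\mathbf M\|^2=\sum_ir^{-(i-1)}\|M^{[i]}\|_F^2$. The diameter of $\mathcal M$ is at most $D=2\bar\kappa\sqrt{n/\rho}$.

Write $\mathbf M\mathbf v=\sum_iM^{[i]}v_i$ and $\mathbf w_t=(w_{t-1},\dots,w_{t-T})$, with $w_s=0$ for $s\le0$. Each $K\in\mathcal K$ has a response $\mathbf M^K\in\mathcal M$, given by $X^{[i]}=(A-BK)^{i-1}$ and $U^{[i]}=-KX^{[i]}$. It satisfies $z_t^K=\mathbf M^K\mathbf w_t$.

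For a tightening parameter $\beta\ge0$, set

$$f_t(\mathbf M)=c_t(\mathbf M\mathbf w_t),\qquad g_t(\mathbf M)=d_t(\mathbf M\mathbf w_t)+\beta,\qquad \bar l(\mathbf M)=\max_{\mathbf v\in\mathcal W^T}l(\mathbf M\mathbf v).$$

Let $L$ be the Lipschitz constant in Assumption 1 at radius $1+\bar\kappa W/\rho$. By Cauchy–Schwarz, $f_t$ and $g_t$ have subgradients of norm at most $G=LW/\sqrt\rho$ on $\mathcal M$.

### 4.1 Hindsight-Feasible Control

HFC chooses $\mathbf M_t$ before acting in round $t$. It serves each disturbance with the response that was current when the disturbance was first seen:

$$u_t=\sum_{s=1}^{t-1}U_{s+1}^{[t-s]}w_s.\tag{2}$$

The responses come from the following subroutine.

> **Solver$(\mathcal S,N)$.** Start from a point of $\mathcal S$, with $Q=0$ and $Z=GD\sqrt N$. After round $t$, set
>
> $$Q\leftarrow Q+g_t^+(\mathbf M_t),\qquad \mu_t=e^{Q/(2Z)},\qquad \eta_t=\frac{D}{G\sqrt N(1+\mu_t)},$$
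>
> $$\mathbf M_{t+1}=\Pi_{\mathcal S}\Big[\mathbf M_t-\eta_t\nabla(f_t+\mu_tg_t^+)(\mathbf M_t)\Big].$$

Let $C=C(n,\rho)$ be a sufficiently large constant. For $t>C\log^3T$, put

$$\varepsilon(t)=q\big(C\log^3T/t\big),\qquad \Delta(t)=L\bar\kappa\Big(\varepsilon(t)+\frac{4W}{\rho T}\Big).$$

The three versions differ in the set given to the solver.

- **HFC-Learn** uses epochs $[2^k,2^{k+1})$ and the sets
$$\mathcal S_k=\{\mathbf M\in\mathcal M:\ l(\mathbf M\mathbf w_\tau)\le0\text{ for all }\tau\le2^k\}.$$
It starts anywhere in $\mathcal S_0=\mathcal M$. In epoch $k\ge1$, it moves from $\mathbf M_{2^k-1}$ to any point of $\mathcal S_k$ in $\lceil2^{k/2}\rceil$ equal steps, one per round. It then runs Solver$(\mathcal S_k,2^k)$ for the rest of the epoch. It uses neither $\mathcal W$ nor $\xi$.
- **HFC-Robust** is given $\mathcal W$, $\varepsilon(T)$ and a robustly feasible $K_0$. It runs Solver$(\{\mathbf M\in\mathcal M:\bar l(\mathbf M)\le\Delta(T)\},T)$ from $\mathbf M^{K_0}$.
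- **HFC-Safe** is HFC-Robust with $\Delta(T)$ replaced by $-C'/\sqrt T$, for a large constant $C'$.

### 4.2 Theoretical Analysis of HFC

**Theorem 5.** Under Assumptions 1 and 2, the following hold for large $T$. Parts (a)–(c) use $\beta=0$.

(a) HFC-Learn always satisfies

$$\mathcal R(T)=O(\sqrt T),\qquad \mathcal V_d^{hard}(T)=O(\sqrt T\log T).\tag{3}$$

With probability at least $1-1/T$, it has $\mathcal V_l(t)=O(\varepsilon(t)+t^{-1/2})$ for all $C\log^3T<t\le T$.

(b) HFC-Robust always satisfies $\mathcal V_l(t)=O(\varepsilon(T)+T^{-1/2}\log T)$ for all $t\in[T]$. It satisfies (3) with probability at least $1-1/T$.

(c) Suppose $K_0\in\mathcal K_T$ has robust margin $\delta\in(0,1]$. Then HFC-Safe always has $\mathcal V_l(t)\le0$ for all $t\in[T]$. With probability at least $1-1/T$, its regret is $O((T\varepsilon(T)+\sqrt T)/\delta)$.

(d) Suppose some $K_s\in\mathcal K_T$ has $d_t(z_t^{K_s})\le-\delta$ for all $t$, where $\delta\in(0,1]$. For a suitable $\beta=\Theta(\log T/\sqrt T)$, parts (a) and (b) hold with (3) replaced by

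$$\mathcal R(T)=O(\sqrt T\log T/\delta),\qquad \mathcal V_d^{hard}(T)=O(\sqrt T\log T),\qquad \mathcal V_d^{soft}(T)\le0.$$

Theorems 1, 3 and 5, together with Lemma 1, give the rates in the abstract.

**Corollary 1.** Fix $n\ge3$, $\rho\in(0,1)$, $c_0\in(0,1]$, and sufficiently large $\kappa,W,C_0$. Consider the instances with a robustly feasible gain and i.i.d. disturbances of density at least $c_0/\mathrm{vol}(\mathcal W)$ on a known convex body $\mathcal W$. Require all guarantees to hold with probability $1-1/T$.

1. The smallest anytime violation that can be guaranteed together with $o(T)$ regret is $\Theta(v_T)$.
2. If the robust margin is a sufficiently small positive constant, the smallest regret that can be guaranteed together with zero violation is $Te^{-\Theta(\sqrt{\log T})}$.

**Remark 3.** Each step of HFC-Learn is a convex program of size polynomial in $T$. The other versions need $\bar l$. When $l$ is a maximum of affine functions, $\bar l$ is explicit in terms of the support function of $\mathcal W$.

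## 5 Conclusions

Against hindsight-feasible linear policies, the attainable anytime violation is governed by a quantile, at level about $1/T$, of a discounted sum of distances from extreme disturbances. For continuous noise we determined the rate up to a constant factor, and regret jumps from $O(\sqrt T)$ to $\Omega(T)$ as the permitted violation falls below it. We leave open dimensions one and two, and the exact constant in the exponent for a fixed positive Slater margin.

## References

[1] X. Liu, Z. Yang and L. Ying. Online nonstochastic control with adversarial and static constraints. arXiv:2302.02426. Statement numbers refer to the February 2023 version.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

[3] Y. Li, S. Das and N. Li. Online optimal control with affine constraints. *AAAI*, 2021.

[4] N. Jiang, S. Hutchinson and M. Alizadeh. Online nonstochastic control with convex safety constraints. arXiv:2501.18039, 2025.

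[5] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

[6] M. Abdullah, G. Iosifidis, S. E. Elayoubi and T. Chahed. Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026.

[7] M. Abdullah, G. Iosifidis, S. E. Elayoubi and T. Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.

[8] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[9] T. Kanamori and A. Takeda. Worst-case violation of sampled convex programs for optimization with uncertainty. *Journal of Optimization Theory and Applications*, 2012.

[10] P. Mohajerin Esfahani, T. Sutter and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 2015.

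[11] F. Aurzada. A short note on small deviations of sequences of i.i.d. random variables with exponentially decreasing weights. *Statistics & Probability Letters*, 2008.

[12] J. Anderson, J. C. Doyle, S. H. Low and N. Matni. System level synthesis. *Annual Reviews in Control*, 2019.

[13] R. Kumar, S. Dean and R. Kleinberg. Online convex optimization with unbounded memory. *NeurIPS*, 2023.

## A Auxiliary Lemmas

**Proof of Lemma 1.** (i) We have $\mathbb P(\xi\le s)=O(s^n)$ uniformly in $s>0$. Hence

$$\mathbb Ee^{-\xi/y}=\int_0^\infty e^{-x}\,\mathbb P(\xi\le xy)\,dx=O(y^n).$$

Markov's inequality gives

$$\psi(Jr^J)\le e^J\prod_{j=0}^{J-1}\mathbb Ee^{-\xi/r^{J-j}}\le e^{-n\lambda J^2/2+O(J)}.$$

Conversely, suppose $\xi_j\le r^{J-j}/2$ for all $j<J$. Then $S\le Jr^J/2+O(r^J)\le Jr^J$ for large $J$. This event has probability at least $e^{-n\lambda J^2/2-O(J)}$, which proves (1).

Apply (1) at $J=\lfloor J_T\rfloor\pm k$ for a large constant $k$. The two probabilities lie on opposite sides of $p$, and both values of $Jr^J$ are $\Theta(v_T)$. Hence $q(p)=\Theta(v_T)$. If $s=\Theta(v_T)$, then $s\ge Jr^J$ for some $J=J_T+O(1)$, and (1) gives the last claim.

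(ii) The event $\xi_0=\dots=\xi_{J-1}=0$ has probability $2^{-nJ}=(r^J)^{1/\nu}$. On this event $S\le2nr^J/\rho$, and otherwise $S\ge2r^{J-1}$. ∎

**Lemma 2.** Let the disturbances be bounded, i.i.d. and zero-mean, and let $K_1\in\mathcal K$. There is a positive definite quadratic form $c$, depending only on $A,B,K_1,W$, such that every controller satisfies

$$\sum_{t=1}^T\big[c(z_t)-c(z_t^{K_1})\big]\ge\sum_{t=1}^T\|z_t-z_t^{K_1}\|^2-O(\log T)$$

with probability at least $1-1/T$.

*Proof.* Put $A_1=A-BK_1$ and $e=u+K_1x$. Let $P\succ0$ solve $P-A_1^\top PA_1=I$, and define

$$c(x,u)=\Lambda\|e\|^2+\|x\|_P^2-\|Ax+Bu\|_P^2.$$

This equals $\|x\|^2-2e^\top B^\top PA_1x+e^\top(\Lambda I-B^\top PB)e$, so it is positive definite for large $\Lambda$.

Let $m_t=Ax_t+Bu_t$ and $h_t=m_t-m_t^{K_1}$, with $h_0=0$. Then

$$h_t=A_1h_{t-1}+Be_t,\qquad z_t-z_t^{K_1}=(h_{t-1},\ e_t-K_1h_{t-1}).$$

Write $Y=\sum_t\|e_t\|^2$. Since $\sum_j\|A_1^j\|<\infty$, Young's convolution inequality shows that $\sum_t\|h_t\|^2$ and $\sum_t\|z_t-z_t^{K_1}\|^2$ are both $O(Y)$.

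Using $x_{t+1}=m_t+w_t$, the cost difference telescopes to

$$\Lambda Y+2\sum_{t<T}h_t^\top Pw_t-\|m_T\|_P^2+\|m_T^{K_1}\|_P^2.$$

The last two terms sum to at least $-O(Y)-O(1)$, because $m_T^{K_1}$ is bounded.

The vector $h_t$ is determined before $w_t$. By Hoeffding's lemma,

$$\exp\Big(-2\sum_{t\le k}h_t^\top Pw_t-2W^2\sum_{t\le k}\|Ph_t\|^2\Big)$$

is a supermartingale. So with probability at least $1-1/T$, the middle term is at least $-O(Y)-\log T$. None of the implied constants depends on $\Lambda$, and a large $\Lambda$ proves the claim. ∎

**Lemma 3.** Let the disturbances be i.i.d., and let $I\subseteq[T-J]$. For $t\in I$, let $A_t$ be determined by $w_1,\dots,w_{t-1}$ and the controller's randomness. Let $E_t$ be determined by $w_t,\dots,w_{t+J-1}$, with $\mathbb P(E_t)=p>0$. If $\mathbb P\big(\bigcup_{t\in I}(A_t\cap E_t)\big)\le\zeta$, then

$$\mathbb E\,\#\{t\in I:A_t\}\le T\sqrt{\zeta\Big(1+\frac{2J}{Tp}\Big)}.$$

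*Proof.* Let $X=\sum_{t\in I}\mathbf 1[A_t\cap E_t]$. By independence, $\mathbb EX=p\,\mathbb E\,\#\{t\in I:A_t\}$. The events $E_t$ and $E_{t'}$ are independent when $|t-t'|\ge J$, so $\mathbb EX^2\le T^2p^2+2JTp$. Now apply $\mathbb EX\le\sqrt{\mathbb P(X>0)\,\mathbb EX^2}$. ∎

## B Proofs of the Lower Bounds

In each proof, $I=\{t:T/2\le t\le T-J\}$ for the value of $J$ chosen there. The cost is the one from Lemma 2.

### B.1 The Hard System

Fix $\alpha\in[1,1/r]$ and $\sigma,a\in(0,1]$. Since $(x^{(1)},\dots,x^{(n-1)},\mathbf 1^\top x)$ is a coordinate system, the following equations define $A$ and $B$:

$$\begin{aligned}
x_{t+1}^{(1)}&=\alpha x_t^{(1)}+x_t^{(2)}+u_t+w_t^{(1)},\\
x_{t+1}^{(i)}&=w_t^{(i)}\qquad(2\le i\le n-1),\\
\mathbf 1^\top x_{t+1}&=r\,\mathbf 1^\top x_t+\mathbf 1^\top w_t.
\end{aligned}$$

Set

$$y=2-x^{(1)},\qquad s=n/\rho-\mathbf 1^\top x,\qquad e=u+\alpha x^{(1)},$$

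and impose the static constraint

$$l(x,u)=\max\{-u-2\alpha,\ \ a-\sigma y-s\}.$$

The first term limits the actuator, and the second limits the state.

From here on, write $\xi_t=n-\mathbf 1^\top w_t$. For every controller,

$$s_{t+1}=rs_t+\xi_t,\qquad s_1=n/\rho,\qquad 0\le s_t\le2n/\rho.\tag{4}$$

In particular, $1-w_{t-1}^{(2)}\le\xi_{t-1}\le s_t$ for $t\ge2$.

Let $K_0$ be the policy $u=-\alpha x^{(1)}-x^{(2)}$, and let $K_1$ be the policy $u=-\alpha x^{(1)}$.

**Lemma 4.** Both gains belong to $\mathcal K$ when $\kappa\ge\kappa_0(n,\rho)$. Under $K_0$, every disturbance sequence in $[-1,1]^n$ gives $l\le\max\{1-\alpha,\ a-\sigma\}$. If $s_t\ge a$ for all $t\in[T]$, then $K_1\in\mathcal K_T$. Finally, for product noise,

$$\mathbb P(s_t<a)\le2\,\mathbb P(S<a).\tag{5}$$

*Proof.* In the coordinates $(rx^{(1)},x^{(2)},\dots,x^{(n-1)},\mathbf 1^\top x)$, both closed-loop matrices have norm $r$.

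Under $K_0$, we have $x^{(1)},x^{(2)}\le1$. Hence $y\ge1$ and $-u-2\alpha\le1-\alpha$.

Under $K_1$, we have $x^{(1)}\le2$. Hence $y\ge0$ and $-u-2\alpha=-\alpha y\le0$.

By (4), $s_t$ has the law of $S_{t-1}+r^{t-1}n/\rho$. Also $S=S_{t-1}+r^{t-1}S'$, where $S'$ is independent of $S_{t-1}$ and symmetric about $n/\rho$. Since $\mathbb P(S'\le n/\rho)\ge1/2$, (5) follows. ∎

The policy $K_1$ has $e=0$, so $e_t^2\le(1+\alpha^2)\|z_t-z_t^{K_1}\|^2$. By Lemma 2, outside an event of probability $1/T$,

$$\min_{t\le T}s_t\ge a\quad\Longrightarrow\quad\mathcal R(T)\ge\frac1{1+\alpha^2}\sum_{t=1}^Te_t^2-O(\log T).\tag{6}$$

**Lemma 5.** Let $v\ge0$, $J\ge1$ and $t\ge2$. If $l(z_\tau)\le v$ for $t<\tau\le t+J$, then

$$a\le v+s_{t+J}+\sigma\alpha^J\Big[|e_t|+Jv+\big(1-w_{t-1}^{(2)}\big)+\sum_{\tau=t}^{t+J-1}\big(2-w_\tau^{(1)}-w_\tau^{(2)}\big)\Big].\tag{7}$$

*Proof.* The dynamics give

$$y_{\tau+1}=\big(1-w_{\tau-1}^{(2)}\big)+\big(1-w_\tau^{(1)}\big)-e_\tau.$$

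At $\tau=t$, use $-e_t\le|e_t|$. For $t<\tau<t+J$, the actuator limit gives

$$-e_\tau=(-u_\tau-2\alpha)+\alpha y_\tau\le v+\alpha y_\tau.$$

Iterating shows that $y_{t+J}$ is at most $\alpha^J$ times the bracket in (7). The state limit in round $t+J$ reads $a\le v+s_{t+J}+\sigma y_{t+J}$. ∎

### B.2 Proof of Theorem 1

Take $\alpha=1$ and $\sigma=a=q(1/(8T))$. Since $\psi(s)>0$ for all $s>0$, we have $a\to0$. By symmetry $\mathbb P(\xi\le1)\le1/2$, so $\psi(r^k)\le2^{-k}$ and $a\ge T^{-O(1)}$.

By Lemma 4, $K_0$ is robustly feasible. Since $\mathbb P(S<a)\le1/(8T)$, (5) gives

$$\mathbb P\big(\min_{t\le T}s_t\ge a\big)\ge3/4.$$

**Violation:** Let $J$ be the least integer with $r^J\le a$. Then $J=O(\log T)$, and $Ja\le1$ for large $T$. Define

$$A_t=\big\{s_t\le\tfrac18,\ |e_t|\le\tfrac18\big\},\qquad E_t=\Big\{\sum_{j=0}^{J-1}r^j\xi_{t+J-1-j}\le\tfrac a8\Big\}.$$

On $A_t\cap E_t$ we have $s_{t+J}\le a/4$. Since $r^{J-1}>a$, we also have $\sum_{\tau=t}^{t+J-1}\xi_\tau\le1/8$. With $v=a/8$, the right side of (7) is at most

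$$\frac a8+\frac a4+\frac{4a}8<a.$$

Thus $A_t\cap E_t$ implies $\mathcal V^*>a/8$. Since $\mathbb P(E_t)\ge\psi(a/8)$ and $T\psi(a/8)\le1/8$, Lemma 3 gives

$$\mathbb E\,\#\{t\in I:A_t\}\le T\sqrt{c\,(1+2J/\log T)}=O(\sqrt c\,T).$$

**Regret:** Choose a constant $k$ with $2nr^k/\rho\le1/16$. By (4), $s_t\le1/8$ whenever the discounted sum of the preceding $k$ values of $\xi$ is at most $1/16$. For disjoint blocks these events are independent, and each has probability at least $\psi(1/16)>0$. Hence, with probability $1-o(1)$, at least $c_1T$ rounds of $I$ have $s_t\le1/8$. The constant $c_1>0$ does not depend on $c$.

For small $c$, Markov's inequality shows that $A_t$ holds in at most $c_1T/2$ rounds with probability at least $7/8$. When both events hold, at least $c_1T/2$ rounds have $|e_t|>1/8$. By (6),

$$\mathcal R(T)\ge c_1T/256-O(\log T)$$

with probability at least $5/8-o(1)$. Decreasing $c$ if necessary completes the proof. ∎

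### B.3 Proof of Theorem 2

Put $\theta=1/\log T$, $v=\theta a$ and $b=(1-5\theta)a$. Let $J$ be the largest integer with $r^J\ge a/\theta$, and let $H$ be the least integer with $2nr^H/\rho\le\theta a$. By Lemma 1, both are $(1+o(1))J_T$.

**Violation:** If $s_{t+J}\le b$, then (4) gives

$$s_t+\sum_{\tau=t}^{t+J-1}\xi_\tau\le r^{-J}b\le\theta.$$

If also $|e_t|\le\theta$, then, since $Ja\le1$, the right side of (7) is at most $\theta a+b+3\theta a<a$. Therefore, for $t\in I$,

$$s_{t+J}\le b\quad\Longrightarrow\quad\mathcal V^*>v\ \text{ or }\ |e_t|>\theta.\tag{8}$$

**First passage:** The sum $S_H$ is a positive linear form in $nH$ independent uniform variables on $[0,2]$. Scaling these variables by $1-6\theta$ gives

$$\mathbb P\big(S_H\le(1-6\theta)a\big)\ge(1-6\theta)^{nH}\,\mathbb P(S_H\le a)=(1-o(1))\,\mathbb P(S_H\le a).$$

Since $S_H\le S\le S_H+\theta a$, the first probability is at most $1/(8T)$ and the last is at least $1/(8T)$. Both are therefore $(1+o(1))/(8T)$. It follows that

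$$\mathbb P(s_t\le b)\ge\frac{1-o(1)}{8T}\qquad(t>H),$$

and that

$$\Sigma:=\sum_{k=1}^T\mathbb P(S_k\le a)\le H\,\mathbb P(\xi\le a)+T\,\mathbb P(S_H\le a)=\frac18+o(1).$$

Let $F_t=\{\min_{\tau\le t}s_\tau\ge a\}$. Given $s_{t-k}$, the value $s_t$ is at least an independent copy of $S_k$. By (5), for $t>H$,

$$\mathbb P\big(F_{t-1}\cap\{s_t\le b\}\big)\ge\mathbb P(s_t\le b)-\sum_{k=1}^{t-1}\mathbb P(s_{t-k}<a)\,\mathbb P(S_k\le a)\ge\frac{3-o(1)}{32T}.$$

These events are disjoint. Hence the event

$$\mathcal E=\{\text{for some }t\in I,\ F_{t+J-1}\text{ holds and }s_{t+J}\le b\}$$

has probability at least $3/64-o(1)$.

**Regret:** Since $\mathbb P(\xi\le s)\le s^n$ and $a\le r^J$,

$$\mathbb P(S_J\le a)\le\prod_{j=0}^{J-1}r^{n(J-j)}\le T^{-1+o(1)}.$$

Thus $N=\lceil\theta/\mathbb P(S_J\le a)\rceil\ge T^{1-o(1)}$.

Let $\tau_1<\tau_2<\cdots$ be the rounds of $I$ with $|e_t|>\theta$, and set $\tau_i=\infty$ if there are fewer than $i$. The event $\{\tau_i=t\}$ is determined before $w_t$. So the probability that $\tau_i<\infty$ and $s_{\tau_i+J}\le b$ for some $i\le N$ is at most $N\,\mathbb P(S_J\le a)=o(1)$.

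Outside this exceptional event, suppose $\mathcal E$ holds and $\mathcal V^*\le v$. By (8), the round witnessing $\mathcal E$ is $\tau_i$ for some $i>N$. Hence $\tau_N<\infty$ and $F_{\tau_N}$ holds. Given any such history up to $\tau_N$, the event $F_T$ has probability at least $1-\Sigma$. Therefore

$$\mathbb P(\tau_N<\infty,\ F_T)\ge\frac78\Big(\frac3{64}-\mathbb P(\mathcal V^*>v)\Big)-o(1).$$

On this event, except with probability $1/T$, (6) gives $\mathcal R(T)\ge\theta^2N/2-O(\log T)=T^{1-o(1)}$. The theorem follows because $21/512>1/25$. ∎

### B.4 Proof of Theorem 3

Take

$$\sigma=1,\qquad \alpha=r^{-\gamma/(2+2\gamma)},\qquad J=\lfloor(1+\gamma)J_T\rfloor,$$

$$\theta=r^J\ge v,\qquad a=(7+n+2n/\rho)\,J\alpha^J\theta.$$

Then $a=\Theta(Jr^{(1+\gamma/2)J_T})\to0$. By Lemma 4, $K_0$ has margin $\delta=\min\{\alpha-1,1/2\}$ for large $T$.

Also $a\le J'r^{J'}$ for $J'=\lfloor(1+\gamma/3)J_T\rfloor$ and large $T$. By (1) and (5),

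$$\mathbb P\big(\min_{t\le T}s_t<a\big)\le2T\psi(a)\le T^{1-(1+\gamma/3)^2+o(1)}=o(1).$$

**Violation:** Let $A_t=\{1-w_{t-1}^{(2)}\le\theta,\ |e_t|\le\theta\}$. Let $E_t$ be the event that, for all $0\le j<J$,

$$1-w_{t+J-1-j}^{(i)}\le\begin{cases}\theta,&i\in\{1,2\},\\ \theta r^{-j},&i\ge3.\end{cases}$$

On $A_t\cap E_t$ we have $s_{t+J}\le nJ\theta+2n\theta/\rho$, and the bracket in (7) is at most $5J\theta$. The right side of (7) is then at most $(6+n+2n/\rho)J\alpha^J\theta<a$. Hence $\mathcal V^*>v$.

The probability of $E_t$ is

$$p=2^{-nJ}r^{2J^2+(n-2)J(J+1)/2}.$$

Since $n\ge3$ and $\gamma\le1/20$, for large $T$ we have

$$\log(1/p)\le(1+\gamma)^2(1+2/n)\log T+O(J)\le1.9\log T.$$

Lemma 3 with $\zeta=1/T$ gives $\mathbb E\,\#\{t\in I:A_t\}=O(\sqrt J\,T^{0.95})=o(\theta T)$.

**Regret:** The number of $t\in I$ with $1-w_{t-1}^{(2)}\le\theta$ is binomial with mean $(1/4+o(1))\theta T\to\infty$. So with probability $1-o(1)$, at least $\theta T/5$ rounds have $|e_t|>\theta$. By (6), $\mathcal R(T)=\Omega(\theta^3T)=\Omega(v^3T)$ with probability $1-o(1)$. ∎

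### B.5 Proof of Theorem 4

Take $x_{t+1}=u_t+w_t$ and $l(x,u)=x-3-1/30$. Let $w_t$ take each of the values $\pm3$ with probability $1/(16T)$, and otherwise be uniform on $\{\pm1\}$. The policy $u=0$ has margin $1/30$. Let $K_1$ be the policy $u=x/3$.

With probability at least $7/8$, no disturbance equals $\pm3$. In that case $|x_t^{K_1}|\le3/2$, so $K_1\in\mathcal K_T$. Moreover, $u_t^{K_1}\ge1/6$ whenever $w_{t-1}=1$.

Take $J=1$, $A_t=\{u_t\ge1/10\}$ and $E_t=\{w_t=3\}$. Their intersection gives $l(z_{t+1})\ge1/15$. By Lemma 3, $\mathbb E\,\#\{t\in I:A_t\}\le T\sqrt{33c}$. For small $c$, this count is at most $T/10$ with probability at least $7/8$.

With probability $1-o(1)$, at least $T/5$ rounds of $I$ have $w_{t-1}=1$. When all three events hold, at least $T/10$ rounds have $|u_t-u_t^{K_1}|\ge1/15$. Lemma 2 then gives $\mathcal R(T)=\Omega(T)$ with probability at least $3/4-o(1)$. ∎

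## C Proof of the Guarantees for HFC

### C.1 Performance of the Solver

**Lemma 6.** Run Solver$(\mathcal S,N)$ for at most $N$ rounds on a closed convex set $\mathcal S\subseteq\mathcal M$. Every step has length at most $D/\sqrt N$. If $\mathbf M^*\in\mathcal S$ satisfies $g_t(\mathbf M^*)\le0$ in these rounds, then

$$\sum_t\big[f_t(\mathbf M_t)-f_t(\mathbf M^*)\big]\le2Z,\qquad \sum_tg_t^+(\mathbf M_t)\le2Z\log(3+\sqrt N).$$

*Proof.* We follow [5]. The subgradient in round $t$ has norm at most $G(1+\mu_t)$, which bounds the step length.

Let $\mu$ and $\eta$ be the last values of $\mu_t$ and $\eta_t$. The step sizes are nonincreasing, so the standard gradient descent bound gives

$$\sum_t\big[f_t(\mathbf M_t)-f_t(\mathbf M^*)+\mu_tg_t^+(\mathbf M_t)\big]\le\frac{D^2}{2\eta}+\sum_t\frac{\eta_tG^2(1+\mu_t)^2}2\le Z(1+\mu).$$

By convexity of the exponential, $\sum_t\mu_tg_t^+(\mathbf M_t)\ge2Z(\mu-1)$. Hence the regret is at most $Z(3-\mu)\le2Z$. It is also at least $-GDN=-Z\sqrt N$. Therefore $\mu\le3+\sqrt N$, which is the violation bound. ∎

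**Lemma 7.** Under (2), if $\|\mathbf M_t-\mathbf M_{t-j}\|\le j\eta$ for all $0\le j<t$, then $\|z_t-\mathbf M_t\mathbf w_t\|=O(\eta)$ and

$$l(z_t)\le\bar l(\mathbf M_t)+O(\eta+r^t).\tag{9}$$

*Proof.* Induction using the equations defining $\mathcal M$ gives $z_t=\sum_{i=1}^{t-1}M_{t-i+1}^{[i]}w_{t-i}$. In particular, $\|z_t\|\le\bar\kappa W/\rho$. The $i$th block of any sequence has norm at most $r^{(i-1)/2}$ times the weighted norm of the sequence. Thus

$$\|z_t-\mathbf M_t\mathbf w_t\|\le W\eta\sum_{j\ge0}jr^{j/2}=O(\eta).$$

Replacing the padding zeros of $\mathbf w_t$ by a point of $\mathcal W$ changes $\mathbf M_t\mathbf w_t$ by $O(r^t)$. This gives (9). ∎

### C.2 From Hindsight Feasibility to Robust Feasibility

**Lemma 8.** With probability at least $1-1/T$, the following holds for all $C\log^3T<t\le T$ and all $\mathbf M\in\mathcal M$. If $l(\mathbf M\mathbf w_\tau)\le0$ for every $\tau\le t/4$, then $\bar l(\mathbf M)\le\Delta(t)$.

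*Proof.* Put $H=\lceil\log T/\lambda\rceil$. Take a $1/T$-net of the unit ball of $\mathbb R^n$ with at most $(3T)^n$ points. Fix $t$ and net points $b_1,\dots,b_H$, and consider the sums

$$\sum_{i=1}^Hr^{i-1}\Gamma(b_i,w_{\tau-i}),\qquad \tau=H+1,\ 2H+1,\ \dots,\quad \tau\le t/4.$$

There are at least $t/(8H)$ such sums, and they use disjoint blocks of disturbances.

Apply Assumption 2 to one term at a time, starting with the most recent. Given the earlier blocks, each sum is at most $\varepsilon(t)$ with probability at least $\psi(\varepsilon(t))\ge C\log^3T/t$. So all of the sums exceed $\varepsilon(t)$ with probability at most $\exp(-C\log^3T/(8H))$. For large $C$, a union bound over the at most $T(3T)^{nH}$ choices gives total failure probability at most $1/T$.

The function $\Gamma$ is bounded by $2W$ on the unit ball and is $2W$-Lipschitz in $b$. Rounding to the net and dropping the terms $i>H$ each cost at most $2W/(\rho T)$. Hence, outside the failure event, every sequence $b_1,\dots,b_T$ in the unit ball admits some $\tau\le t/4$ with

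$$\sum_{i=1}^Tr^{i-1}\Gamma(b_i,w_{\tau-i})\le\varepsilon(t)+\frac{4W}{\rho T}.\tag{10}$$

Now let $\mathbf v$ attain $\bar l(\mathbf M)$, and let $\phi$ be a subgradient of $l$ at $\mathbf M\mathbf v$. The vectors

$$b_i=\frac{(M^{[i]})^\top\phi}{L\bar\kappa r^{i-1}}$$

lie in the unit ball. For the round $\tau$ given by (10), convexity yields

$$0\ge l(\mathbf M\mathbf w_\tau)\ge\bar l(\mathbf M)-L\bar\kappa\sum_{i=1}^Tr^{i-1}\langle b_i,v_i-w_{\tau-i}\rangle\ge\bar l(\mathbf M)-\Delta(t).\qquad∎$$

### C.3 Proof of Theorem 5

**(a) HFC-Learn.** A step into a round $s$ of epoch $k$ has length at most $D2^{-k/2}\le D\sqrt{2/s}$. Since $\sum_{s=t-j+1}^ts^{-1/2}\le2j/\sqrt t$, Lemma 7 applies with $\eta=O(t^{-1/2})$. Replacing $z_t$ by $\mathbf M_t\mathbf w_t$ therefore changes the cumulative costs and violations by $O(\sqrt T)$.

For $K\in\mathcal K_T$, the response $\mathbf M^K$ lies in every $\mathcal S_k$ and satisfies $g_t\le0$. Each transition round contributes at most $GD$ to the regret and to the hard violation. By Lemma 6, epoch $k$ contributes $O(2^{k/2})$ regret and $O((k+1)2^{k/2})$ hard violation. Summing over the epochs gives (3).

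The sets $\mathcal S_k$ are convex and decreasing. So in any round $t$ of epoch $k\ge1$, including transition rounds, $\mathbf M_t\in\mathcal S_{k-1}$. Since $2^{k-1}>t/4$, Lemma 8 and (9) give the anytime bound.

**(b) HFC-Robust.** Lemma 7 applies with $\eta=D/\sqrt T$. Let $H=\lceil\log T/\lambda\rceil$. For $t>H$, (9) gives $l(z_t)\le\Delta(T)+O(T^{-1/2})$.

For $t\le H$, the response is within $DH/\sqrt T$ of $\mathbf M^{K_0}$. Hence

$$l(z_t)\le l(z_t^{K_0})+O(H/\sqrt T).\tag{11}$$

This proves the anytime bound. On the event of Lemma 8, the solver's set contains $\mathbf M^K$ for every $K\in\mathcal K_T$. Lemmas 6 and 7 then give (3).

**(c) HFC-Safe.** For large $T$, the solver's set contains $\mathbf M^{K_0}$. Inequality (11) gives $l(z_t)\le0$ for $t\le H$. For large $C'$, (9) gives the same for $t>H$.

Put $\vartheta=\min\{1,(\Delta(T)+C'/\sqrt T)/\delta\}$. On the event of Lemma 8, convexity shows that, for every $K\in\mathcal K_T$, the response

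$$(1-\vartheta)\mathbf M^K+\vartheta\mathbf M^{K_0}$$

lies in the solver's set and satisfies $g_t\le0$. Its cost exceeds that of $K$ by at most $GD\vartheta T$. Lemmas 6 and 7 give the regret bound.

**(d) Soft violation.** For large $T$ we have $\beta\le\delta$. In (a) and (b), use the comparator

$$(1-\beta/\delta)\mathbf M^K+(\beta/\delta)\mathbf M^{K_s}.$$

It satisfies $g_t\le0$, and it satisfies the static constraint on the realized disturbances. Its cost exceeds that of $K$ by at most $GDT\beta/\delta$.

The same arguments give $\sum_tg_t^+(\mathbf M_t)=O(\sqrt T\log T)$, with a constant independent of $\beta$. This bounds the hard violation, and also gives

$$\mathcal V_d^{soft}(T)\le\sum_{t=1}^Tg_t^+(\mathbf M_t)-\beta T+O(\sqrt T).$$

The right side is nonpositive when $\beta$ is a sufficiently large multiple of $\log T/\sqrt T$. ∎
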